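# HOW FAR PARALLEL ARCS CAN BE REDUCED IN THE TRANSPORTATION PROBLEM ON A NETWORK

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Upper and lower bounds that agree up to a constant factor are given for the following problem. Two nodes are joined by a bundle of parallel arcs, each with its own capacity and unit cost. Find the smallest two-terminal network that ships every amount at the same minimum cost as the bundle.

Fujisawa [1] formulates his primal-dual method with one link between any two nodes, remarking that parallel arcs can be merged into one. This is so when their costs agree. For unequal costs we prove the following, all capacities and costs being nonnegative.

(I) Take at most $n$ parallel arcs with integer data, total capacity at most $K$ and costs less than $D$, where $n\le\min(K,D)$. The number of arcs needed in the worst case is
$$\Theta\left(n\,\frac{\log(2KD/n^2)}{\log(2KD)}\right).$$
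In particular, if $K,D=O(n)$, then *every* such bundle can be replaced exactly by $O(n/\log n)$ arcs.

(II) To approximate a convex cost on $[0,1]$ with slopes in $[0,1]$ within $\varepsilon$, the worst case needs $\Theta(\varepsilon^{-1/2}/\log(1/\varepsilon))$ arcs.

(III) If the cost is also strongly convex with $r\ge3$ bounded continuous derivatives, the answer is $\Theta(\varepsilon^{-1/r}/\log(1/\varepsilon))$.

(IV) If parallel arcs are forbidden, as in [1], the worst-case number of nodes has the order of the square root of each of these quantities.

The usual approximation by parallel arcs takes $\Theta(\varepsilon^{-1/2})$ arcs [2], however smooth a strongly convex cost may be. Series-parallel networks do no better, since by induction their cost curves have no more pieces than they have arcs. Zadeh's networks [3], in the form given by Disser and Skutella [4], do compress special bundles, such as unit arcs with costs $0,1,\dots,2^i-1$. Our Lemma 2 adapts their device of filling and emptying a subnetwork, which is also used in [5]. I know of no earlier saving that applies to arbitrary bundles.

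Counting for the lower bound and sharing a small dictionary for the upper bound is the plan of Shannon [6] and Lupanov [7]. Yarotsky [8] gains a logarithm for neural networks in a similar way. The obstacle here is that a subnetwork must be emptied before it is reused, and emptying presents its costs in reverse order. The new step is to partition an arbitrary set of costs into few *symmetric* sets of few shapes.

Lower bounds for networks that preserve terminal cuts appear in [9]. A counting bound for three-terminal power-law networks appears in [10], which leaves open whether its logarithmic loss can be removed. In our problem the logarithm belongs to the true answer.

## FORMULATION OF THE PROBLEM

A network is a finite directed graph with a source $s$, a sink $t$, and nonnegative real capacities and costs. It is *simple* if it has at most one arc from any node to any other. Logarithms are to base 2.

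The *cost curve* $f(x)$ is the least cost of a flow of value $x$, for $x$ between zero and the maximum flow value. It is convex and piecewise linear. The *profile* is the measure $\mu$ whose mass at $d$ is the length of the interval on which $f$ has slope $d$. Thus the profile of a bundle places each capacity at the corresponding cost. A subnetwork attached only at its terminals, with no arc entering its source or leaving its sink, affects a transportation problem only through its profile. Such arcs can always be deleted without changing the profile.

For a finite measure of bounded support put $F_\mu(p)=\int\max(p-d,0)\,d\mu(d)$. For a profile,
$$F_\mu(p)=\max_x\,(px-f(x)),\qquad f(x)=\max_p\,(px-F_\mu(p)).\tag{1}$$
In the second formula $p$ may be confined to any interval containing the slopes. Hence two convex curves on the same interval have the same uniform distance as their conjugates have on an interval containing all their slopes.

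Let $L(\mu)$ be the least number of arcs of a network with profile $\mu$. It is unchanged by scaling costs or capacities. Let $\tau_a\mu$ be the translate of $\mu$ by $a\ge0$. Parallel connection and the addition of a series arc give
$$L(\mu+\nu)\le L(\mu)+L(\nu),\qquad L(\tau_a\mu)\le L(\mu)+1.\tag{2}$$
A profile is *symmetric on* $[0,w]$ if it is supported there and is invariant under $d\mapsto w-d$.

## COUNTING NETWORKS

**Lemma 1.** Let $m\ge1$ and $0<\varepsilon\le KD$. There is a set of at most $(16m^2KD/\varepsilon)^{2m}$ functions with the following property. If a network has at most $m$ arcs and maximum flow at most $K$, then its function $F_\mu$ is within $\varepsilon$ of one of them on $[0,D]$.

**Proof.** $F_\mu(p)$ is the greatest profit of a flow on source-sink paths, where a unit on a path earns $p$ less the cost of the path. For $p\le D$ we may delete arcs of cost above $D$ and lower all capacities above $K$ to $K$.

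Round capacities down to multiples of $\varepsilon/(2mD)$. An optimal flow becomes feasible again after at most $\varepsilon/(2D)$ units are removed, so at most $\varepsilon/2$ is lost. Round costs up to multiples of $\varepsilon/(2mK)$. This also loses at most $\varepsilon/2$.

Pad with arcs of capacity zero to obtain exactly $m$ arcs. Each has at most $(2m+2)^2\le16m^2$ choices of ends and $(4mKD/\varepsilon)^2$ choices of data. (Q.E.D.)

## BRIDGES

**Lemma 2.** Let $\pi$ be symmetric on $[0,w]$. If $a_1\ge0$ and $a_{i+1}-a_i\ge w$ for $1\le i<q$, then
$$L\Big(\sum_{i=1}^q\tau_{a_i}\pi\Big)\le L(\pi)+2q.$$

**Proof.** Take a smallest network with profile $\pi$ and call it the *centre*. Denote its source by $u$, its sink by $v$, its cost curve by $g$ and its maximum flow by $c$. No arc of the centre enters $u$ or leaves $v$. Put
$$d_i=a_i-w\lfloor(i-1)/2\rfloor,\qquad d_i'=w\lfloor i/2\rfloor.$$
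Both sequences are nonnegative and nondecreasing, and both rise by at least $w$ from an odd index to the next index.

Add nodes $s,t$. For odd $i$ add arcs $su,vt$, and for even $i$ add arcs $sv,ut$. The two arcs of index $i$ have capacity $c$ and costs $d_i,d_i'$ respectively. No flow has value above $qc$.

For $0\le x\le c$, define a flow of value $(i-1)c+x$ as follows. Arcs of index below $i$ are full, those of index $i$ carry $x$, and the others are empty. The centre carries, at least cost, $x$ units if $i$ is odd and $c-x$ units if $i$ is even. Flow is conserved at $u$ and $v$.

Let $\delta\in[0,w]$ be a subgradient of $g$ at the amount carried by the centre. There are node prices with the following differences, head minus tail.

| | $su$ | $vt$ | $sv$ | $ut$ | $uv$ |
|---|---|---|---|---|---|
| $i$ odd | $d_i$ | $d_i'$ | $d_i+\delta$ | $d_i'+\delta$ | $\delta$ |
| $i$ even | $d_i-\delta$ | $d_i'-\delta$ | $d_i$ | $d_i'$ | $\delta$ |

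The cost of an added arc is at most its price difference if its index is below $i$, equal to it if the index is $i$, and at least it otherwise. By complementary slackness the flow is optimal.

As $x$ grows from zero, the cost grows by $a_ix+g(x)$ for odd $i$, and by $(a_i+w)x+g(c-x)-g(c)$ for even $i$. Symmetry gives $g(c)-g(c-x)=wx-g(x)$, so the increase is $a_ix+g(x)$ in both cases. Stage $i$ therefore contributes $\tau_{a_i}\pi$ to the profile. (Q.E.D.)

## SYMMETRIC SUBSETS

A finite set of integers is *symmetric* if some reflection maps it onto itself. Its *shape* is its class under translation.

**Lemma 3.** Let $n,\ell,D$ be integers with $1\le n\le D$ and $2\le\ell\le D$. Every $X\subseteq\{0,\dots,D-1\}$ with $|X|\le n$ can be partitioned into at most
$$2n\,\frac{\log(40D/n)}{\log\ell}$$
symmetric sets, which have diameter less than $\ell$ and at most $\ell^3$ different shapes.

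**Proof.** We remove one set at a time. Suppose $\rho D>0$ elements remain. Let $h\ge0$ be the greatest integer with
$$(200/\rho^2)^h\le\ell.\tag{3}$$
If $h=0$, remove a single element.

Suppose $h\ge1$. Then (3) gives $\rho^2\ell\ge200^h$. Cover the range by at most $2D/\ell$ blocks of $\ell$ consecutive integers. Some block contains $y\ge\rho\ell/2\ge2$ remaining elements. These form at least $y^2/4$ pairs, with fewer than $2\ell$ different sums. So some sum $\sigma$ belongs to
$$P\ge\rho^2\ell/32\ge h$$
pairs, which are necessarily disjoint.

List the smaller members of these pairs in order, and take $\lfloor P/h\rfloor\ge P/(2h)$ successive runs of $h$ members. One run $R$ lies within at most
$$2h\ell/P\le64h/\rho^2\le0.32\,h\,\ell^{1/h}$$
consecutive integers. Remove the symmetric set $R\cup(\sigma-R)$, which has $2h$ elements and lies in the block.

For a given $h$, the inequality $\binom Wh\le(eW/h)^h$ shows that $R$ has at most $(0.32e)^h\ell\le\ell$ possible shapes. The shape of the removed set is determined by its diameter and the shape of $R$. There are fewer than $\ell$ positive values of $h$. Including the singleton, at most $\ell^3$ shapes occur.

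In either case the removed set has at least $h+1>\log\ell/\log(200/\rho^2)$ elements. Number the elements $|X|,\dots,1$ in order of removal, and charge each with the reciprocal of the size of its set. Element $j$ is removed when $\rho\ge j/D$. Using $n!\ge(n/e)^n$, the number of sets is at most
$$\sum_{j=1}^n\frac{\log(200D^2/j^2)}{\log\ell}\le\frac{n\log(200e^2D^2/n^2)}{\log\ell}.$$
Finally $200e^2<40^2$. (Q.E.D.)

**Lemma 4.** Let $X,n,\ell,D$ be as above, and let $\pi\ne0$ be symmetric on $[0,w]$ with $w$ an integer. Then $\sum_{a\in X}\tau_a\pi$ is the profile of a network consisting of at most
$$\ell^4(\ell+w)(L(\pi)+1)\ \text{ inner arcs}\qquad\text{and}\qquad 4n\,\frac{\log(40D/n)}{\log\ell}\ \text{ outer arcs}.$$
Each outer arc joins $s$ or $t$ to an end of an inner arc.

**Proof.** Group the sets of Lemma 3 by shape and by the residue of their least element modulo $\ell+w$. There are at most $\ell^3(\ell+w)$ groups.

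A group consists of translates $a_i+T$, where $\min T=0$, $\max T<\ell$ and $a_{i+1}-a_i\ge\ell+w$. The profile $\sum_{a\in T}\tau_a\pi$ is symmetric on $[0,\max T+w]$. By (2) it needs at most $\ell(L(\pi)+1)$ arcs, which we call inner. Use it as the centre in Lemma 2, adding two outer arcs for each set of the group. Connect all these bridges in parallel. (Q.E.D.)

## EXACT REDUCTION

For integers $1\le n\le\min(K,D)$, let $\mathcal B(n,K,D)$ consist of the profiles having at most $n$ atoms, located in $\{0,\dots,D-1\}$, with integer masses of total at most $K$. Put
$$\Phi=n\,\frac{\log(2KD/n^2)}{\log(2KD)}.$$
Note that $\Phi\ge n/(1+2\log n)$.

**Theorem 1.** The maximum $M$ of $L(\mu)$ over $\mathcal B(n,K,D)$ satisfies $\Phi/24\le M\le C\Phi$ for an absolute constant $C$. The upper bound is attained with integer data by a planar acyclic network whose paths have at most three arcs.

**Proof.** The class has $\sum_{j\le n}\binom Dj\binom Kj$ members. This number is at least $2^n$ and at least $(KD/n^2)^n$, hence at least $(2KD/n^2)^{n/2}$. The integers $F_\mu(0),\dots,F_\mu(D)$ determine $\mu$. Lemma 1 with $\varepsilon=1/3$, together with $M^2\le n^2\le KD$, gives
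$$(2KD/n^2)^{n/2}\le(48M^2KD)^{2M}\le(2KD)^{12M}.$$
This is the lower bound.

If $n<2^{25}$ or $KD>n^{2.1}$, then $n\le51\Phi$, and the bundle itself suffices. Otherwise $K\le n^{1.1}$ and $\log(2KD)\le3\log n$. Keep the arcs of capacity above $n^{0.2}$, of which there are at most $n^{0.9}$.

For each capacity $c\le n^{0.2}$ that occurs, let $n_c$ be the number of arcs having it. Apply Lemma 4 to their set of costs, with $n_c$ in place of $n$. Take for $\pi$ the mass $c$ at zero, with $w=0$ and $\ell=\lfloor n^{1/25}\rfloor$. There are at most $2n^{0.4}$ inner arcs altogether.

To count the outer arcs, write
$$\frac{40D}{n_c}=\frac{40DK^2}{n^3}\cdot\Big(\frac{cn}K\Big)^2\cdot\frac n{c^2n_c}.$$
Using $\log y\le y$, $\sum cn_c\le K$ and $\sum c^{-2}<2$, we obtain
$$\sum_c n_c\log\frac{40D}{n_c}\le n\log\frac{40DK^2}{n^3}+4n=O\Big(n\log\frac{2KD}{n^2}\Big).$$
Since $\log\ell=\Omega(\log(2KD))$, there are $O(\Phi)$ arcs in all.

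Each centre may here be taken to be a bundle. The network is then a parallel connection of single arcs and four-node bridges with multiple arcs, and it has the stated form. (Q.E.D.)

## CONVEX COSTS

Let $\mathcal C$ be the class of continuous convex functions on $[0,1]$ with $f(0)=0$ and slopes in $[0,1]$. Let $L_\varepsilon(f)$ be the least number of arcs of a network with maximum flow 1 whose cost curve is uniformly within $\varepsilon$ of $f$.

**Theorem 2.** As $\varepsilon\to0$,
$$\max_{f\in\mathcal C}L_\varepsilon(f)=\Theta\big(\varepsilon^{-1/2}/\log(1/\varepsilon)\big).$$

**Proof.** We prove the lower bound with a parameter $r\ge2$, of which the present case is $r=2$. Fix a smooth function $\psi\ne0$, supported in $(0,1)$, whose derivatives up to order $r$ are bounded by $1/4$. The $2^k$ functions
$$\frac{x^2}4+k^{-r}\sum_{j=0}^{k-1}\sigma_j\psi(kx-j),\qquad\sigma_j\in\{0,1\},\tag{4}$$
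belong to $\mathcal C$. For a suitable $k=\Theta(\varepsilon^{-1/r})$ they are pairwise more than $4\varepsilon$ apart, and so are their conjugates on $[0,1]$. If each has $L_\varepsilon\le m$, Lemma 1 gives $2^k\le(16m^2/\varepsilon)^{2m}$. Hence
$$m=\Omega\big(\varepsilon^{-1/r}/\log(1/\varepsilon)\big).\tag{5}$$

For the upper bound, let $k$ be the least power of two with $3k^{-2}\le\varepsilon$. We apply adaptive halving, as in Birman and Solomjak [11], first to the flow axis and then to the cost axis.

Divide the flow axis into $k$ equal intervals. Halve an interval as long as its length times the increase of $f'$ over its interior exceeds $k^{-2}$. An interval of length $2^{-j}/k$ is said to have level $j$. For $j\ge1$, the slope increases by more than $2^{j-1}/k$ on its parent. So there are at most $4k2^{-j}$ intervals of each level $j\ge0$, and the process ends.

Linear interpolation on the final intervals has error at most $k^{-2}$. It is the cost curve of a bundle with one arc for each interval. Give each arc the level of its interval, and call the profile $\mu$.

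Next partition the cost axis $[0,1]$ into $k$ equal cells. Halve a cell $I$ as long as $|I|\mu(I)>k^{-2}$. By the same argument there are at most $4k2^{-j}$ cells of level $j$.

Take the arcs in order of cost, and move each cost to an end of its cell. Move it left if the sum of capacity times displacement over the earlier arcs is nonnegative, and right otherwise. Every term has absolute value at most $k^{-2}$, and hence so has every partial sum.

Consider the change in $F_\mu(p)$. The cells to the left of $p$ contribute the negative of a partial sum. The cell containing $p$ contributes at most $k^{-2}$ in absolute value, and the others contribute nothing. By (1), the new cost curve is within $3k^{-2}$ of $f$.

Define the *rank* of a cell to be the greatest among its own level and the levels of its arcs. At most $8k2^{-j}$ cells have rank $j$. After merging equal costs, each of them has at most two arcs, and their capacities and costs are multiples of $2^{-j}/k$. If rank $j$ occurs, its arcs therefore form, after scaling, a member of
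$$\mathcal B(16k2^{-j},\,16k2^j,\,16k2^j).$$
Theorem 1 replaces them by $O(k2^{-j}(j+1)/\log k)$ arcs. The sum over $j$ is $O(k/\log k)$. (Q.E.D.)

## SMOOTH COSTS

Fix an integer $r\ge3$. Constants in this section may depend on $r$. Let $\mathcal C_r$ consist of the $r$ times continuously differentiable $f\in\mathcal C$ with $f''\ge1/4$ and $|f^{(j)}|\le1$ for $2\le j\le r$.

Let $B$ and $\hat B$ be the densities of the sums of $r$ and of $r+2$ independent uniform variables on $[0,1]$. These are the cardinal B-splines. We use the following standard facts [12].

(a) The integer translates of each sum to 1, and $\hat B''(p)=B(p)-2B(p-1)+B(p-2)$.

(b) In a combination of integer translates of either function, the absolute value of each coefficient is at most a constant times the maximum modulus of the combination on the support of that translate.

(c) The spaces of functions $\sum_jb_j\hat B(2^ip-j)$ increase with $i$. If $F$ has a bounded continuous $r$-th derivative on the real line, the $i$-th space contains an $S_i$ with $|F-S_i|\le C2^{-ri}\sup|F^{(r)}|$.

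We write $F_B$ for the function $F_\mu$ of the measure with density $B$.

**Lemma 5.** Fix $\eta>0$. For $0<\varepsilon<1$ there is a profile $\pi$ of mass 1, symmetric on $[0,r]$, with $|F_\pi-F_B|\le\varepsilon$ and $L(\pi)=O(\varepsilon^{-\eta})$.

**Proof.** Choose an integer $q\ge2$ such that $b=\lceil r\log q\rceil$ satisfies $2rb\le q^\eta$. Let $Y$ be the sum of $r$ independent uniform variables on $\{0,\dots,q-1\}$. If $Z$ has law $\pi$ and is independent of $Y$, let $\pi'$ be the law of $(Y+Z)/q$.

This operation preserves symmetry on $[0,r]$ and fixes the density $B$. Since $F_{\pi'}(p)=q^{-1}\mathbf E\,F_\pi(qp-Y)$, it divides the error by at least $q$.

The probabilities of $Y$ are $q^{-r}$ times integers of at most $b$ binary digits. For each digit position and each residue modulo $r$, apply Lemma 2 to the values of $Y$ in that residue class whose digit is 1. There are at most $q$ such values, so
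$$L(\pi')\le rb\,(L(\pi)+2q).$$
Start from the unit mass at $r/2$. After $j$ steps the error is at most $rq^{-j}$ and the size is at most $2q(2rb)^j\le2q\cdot q^{\eta j}$. (Q.E.D.)

**Lemma 6.** Let $g$ be the cost curve of a network with $m$ arcs, let $a<b$ lie in its domain, and let $\theta\le g'(a+)$. Then $g(a+x)-g(a)-\theta x$, for $0\le x\le b-a$, is the cost curve of a network with at most $2m+1$ arcs.

**Proof.** Take an optimal flow of value $a$. By duality there are complementary node prices whose difference between sink and source is $g'(a+)$. The residual network has at most $2m$ arcs, and their reduced costs are nonnegative. With those costs its curve is $g(a+x)-g(a)-g'(a+)x$. Add a series arc of capacity $b-a$ and cost $g'(a+)-\theta$. (Q.E.D.)

**Theorem 3.** As $\varepsilon\to0$,
$$\max_{f\in\mathcal C_r}L_\varepsilon(f)=\Theta\big(\varepsilon^{-1/r}/\log(1/\varepsilon)\big).$$

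**Proof.** The functions (4) lie in $\mathcal C_r$, so (5) is the lower bound. For the upper bound it suffices to take $\varepsilon=2^{-rH}$, with $H$ a large integer, and to obtain error $O(\varepsilon)$ with $O(2^H/H)$ arcs.

*Expansion.* Let $J\subseteq[1,2]$ be the range of slopes of $f(x)+x$, and let $F$ be the conjugate of this function on $J$. Then $F'$ is the inverse function of $f'+1$. So $1\le F''\le4$, and the derivatives of $F$ up to order $r$ are bounded by constants. Extend $F$ to the real line by its Taylor polynomials of degree $r$ at the ends of $J$. By (b) and (c),
$$S_i-S_{i-1}=\sum_jc_{ij}\hat B(2^ip-j),\qquad|c_{ij}|=O(2^{-ri}).$$

Let $i_0$ be a constant to be fixed below. As $r\ge3$, the series $F=S_{i_0}+\sum_{i>i_0}(S_i-S_{i-1})$ may be differentiated twice, and $F''-S_{i_0}''=O(2^{-i_0})$. Write $S_{i_0}''=\sum_j\beta_jB(2^{i_0}p-j)$. Suppose the support of term $j$ contains a point $p_0\in J$. Applying (a) and (b) to $S_{i_0}''-F''(p_0)$ gives
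$$\beta_j=F''(p_0)+O(2^{-i_0}).\tag{6}$$

*Rounding and positivity.* For $i_0<i\le H$, round $c_{ij}$ toward zero to a multiple of $\varepsilon_i=2^{i-H}\varepsilon$. Discard the levels above $H$. The resulting function $S$ is within $O(\varepsilon)$ of $F$, and by (a),
$$S''=\sum_j\beta_jB(2^{i_0}p-j)+\sum_{i_0<i\le H}4^i\sum_j\gamma_{ij}B(2^ip-j).\tag{7}$$
Here $\gamma_{ij}$ is a multiple of $\varepsilon_i$, and $e_i=\max_j|\gamma_{ij}|=O(2^{-ri})$.

Add $e_i$ to every $\gamma_{ij}$, and subtract $\sum_i4^ie_i=O(2^{-i_0})$ from every $\beta_j$. By (a), this does not change (7). Now drop the terms whose supports miss $J$. The constants in these estimates and in (6) do not depend on $i_0$. We may therefore fix $i_0$ so that $2^{i_0}\ge r$ and all remaining coefficients are nonnegative.

The remaining sum is a nonnegative density of mass $O(1)$ that equals $S''$ on $J$. Its indices at level $i$ satisfy $0\le j<2^{i+2}$. The integers $\gamma_{ij}/\varepsilon_i$ are $O(2^{(r+1)(H-i)})$, so they have $O(H-i+1)$ binary digits.

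*Realization.* Take $\pi$ from Lemma 5 with $\eta=1/(10r)$, so that $L(\pi)=O(2^{H/10})$. Replace each scaled translate of $B$ by the same scaled translate of $\pi$, and call the resulting profile $\nu$. Each replacement causes an error of at most $\varepsilon$ times the mass of the term. Hence, for some real $a,b$,
$$F_\nu(p)=F(p)+ap+b+O(\varepsilon)\qquad(p\in J).\tag{8}$$

The levels $i<H/4$ have $O(2^{H/4})$ terms. Realize them separately by (2), and count their arcs as inner. At each other level apply Lemma 4, after scaling, once for each binary digit position. Take for $X$ the indices whose digit is 1, with $n=D=2^{i+2}$ and $\ell=\lfloor2^{H/20}\rfloor$. Altogether there are $O(H^22^{0.35H})$ inner arcs, and the number of outer arcs is
$$\sum_{i\le H}O\big((H-i+1)2^i/H\big)=O(2^H/H).$$

*Restriction to $J$.* Put $\tilde g(x)=\max_{p\in J}\big((x+a)p-F_\nu(p)\big)$. By (8), the function $\tilde g(x)-\tilde g(0)-x$ is within $O(\varepsilon)$ of $f$ on $[0,1]$.

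Let $g$ be the cost curve of $\nu$. The slope of $\tilde g$ at $x$ is the point of $J$ nearest to $g'(a+x)$, where $g'$ is read as $-\infty$ to the left of its domain and $+\infty$ to the right. Thus $[0,1]$ splits into three intervals, some possibly empty. On the first and last the slope of $\tilde g$ is constant and at least 1, so each is realized by one arc. The middle one is realized by Lemma 6 with $\theta=1$. The parallel connection of these three networks has the required curve and $O(2^H/H)$ arcs. (Q.E.D.)

## NETWORKS WITHOUT PARALLEL ARCS

**Theorem 4.** In any of Theorems 1–3, let $m$ be the stated order of the number of arcs. The upper bound can be attained by a simple network with $O(m)$ arcs and $O(\sqrt m)$ nodes, though it need not retain the planar acyclic form of Theorem 1. In the worst case a simple network needs $\Omega(\sqrt m)$ nodes.

**Proof.** A simple network with $N$ nodes has at most $N^2$ arcs, which gives the lower bound.

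The three constructions have respectively $O(n^{0.4})$, $O(k^{0.4})$ and $O(H^22^{0.35H})$ inner arcs. In the last, we also count as inner the reverses of inner arcs and the three arcs added at the end. In each case the number is $O(\sqrt m)$. Moreover there are two nodes, which we call hubs, such that every other arc joins a hub to a hub or to an end of an inner arc.

Subdivide every inner arc. Give each hub $z=\Theta(\sqrt m)$ copies, where $z^2$ is at least the number of arcs. Give any other node $u$ that meets $m_u$ non-inner arcs $\lceil m_u/z\rceil$ copies. Join each copy to its original in both directions, with cost zero and capacity equal to the maximum flow value.

The non-inner arcs can now be placed between distinct pairs of copies of their ends. Flows in the new network project to the old one, and path flows in the old one lift, at equal cost. So the curve is unchanged. The number of nodes is $O(\sqrt m+z+m/z)=O(\sqrt m)$. (Q.E.D.)

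## CONCLUSIONS

Every bundle in $\mathcal B(n,K,D)$ can be reduced to $o(n)$ arcs precisely when $KD=n^{2+o(1)}$. The worst-case saving is never more than a factor of order $\log n$. One layer of bridges attains it, and neither deeper networks nor irrational data improve its order.

The results also describe what the method of [1] can do on few nodes. At the end of each cycle its flow value is $\mu([0,p])$, where $p$ is the difference of the dual variables at the source and the sink. The cycles in which the flow rises therefore list the atoms of the profile. By Theorems 1 and 4, the largest $K$ for which networks on $N$ nodes produce *every* integer list with total flow at most $K$ and prices below $K$ is $\Theta(N^2\log N)$.

The constants in our constructions are large, and no practical gain is claimed. It remains open whether the worst-case size in Theorem 1 for $K=D=n$ is asymptotic to a constant times $n/\log n$.
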